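# Nonparametric Correction of a GARCH Filter: Smoothness from Fading Memory and a Determinant in the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parametric volatility model can be corrected by regressing squared returns nonparametrically on the state of its filter. Existing theory assumes that this regression function is smooth and charges one dimension for each state variable. We ask what a state variable really costs. We consider GARCH-type linear filters that are stable and controllable and have a nonsingular $d\times d$ transition matrix $B$. The conditional density of returns has a fixed envelope, satisfies an overlap condition, and forgets the past uniformly at a geometric rate $\rho$. It need not be continuous in any argument. We show that the regression function is then automatically Hölder smooth wherever the design density is positive. Over classes that bound this density below and contain Gaussian white noise with room to spare, the pointwise minimax rate is $n^{-1/(2+D)+o(1)}$, where $D=\log|\det B|/\log\rho$. If returns are also Markov of fixed order, the rate $n^{-1/2+o(1)}$ is attained for every $d$. For Gaussian threshold ARCH($\infty$) returns with finite variance, the regression function is infinitely differentiable in the state wherever the design density is positive.

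**Key Words:** Conditional Variance, Recursive Filter, Curse of Dimensionality, Minimax Rate

**JEL Classifications:** C14, C22, C58.

## 1 Introduction

Nonparametric volatility estimators use two kinds of regressors. The first kind is a lagged return, as in Härdle and Tsybakov (1997) and Fan and Yao (1998). The second is a variable that is computed recursively from the whole past. Mishra, Su and Ullah (2010, MSU hereafter) use both. They fit a GARCH model and multiply it by a correction factor, which they estimate by smoothing over the last return and the last fitted variance.

The available theory treats the two kinds alike. MSU assume a continuous design density and a twice differentiable correction factor, and they obtain the rate $n^{-2/(4+d_2)}$ with $d_2$ regressors. For fully nonparametric GARCH recursions, Meister and Kreiss (2016) and Deng, Shen and Chan (2026) assume Hölder smoothness in all arguments. They obtain the rates of Stone (1980) up to logarithms, with one dimension for each lagged variance. In ordinary regression such assumptions cannot be dropped. Lee et al. (2023), for example, show that miscalibration of a forecast cannot be detected reliably if the calibration curve is only continuous. Ciosek et al. (2026) obtain nearly parametric rates for calibration error, but for a forecast that has been randomly perturbed.

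This paper asks whether a filter state needs a smoothness assumption at all, and whether it should count as a dimension. Suppose that a filter has persistence $\beta$. To locate its value within $\beta^J$, one must know about $J$ past returns. If the law of the next return depends on returns older than $J$ periods only to order $\rho^J$, one may hope that features of width $\beta^J$ in the regression function have height about $\rho^J$ at most. That would amount to $\log\rho/\log\beta$ derivatives. The difficulty is that returns are dependent, and a discontinuous transition density could oscillate in step with the filter.

The closest earlier results concern linear processes with independent innovations. Their marginal densities are smooth because their characteristic functions are infinite products (Giraitis, Koul and Surgailis, 1996). Under smoothness conditions on the innovation density, they can be estimated at rate $\sqrt n$ (Schick and Wefelmeyer, 2007). No product formula is available here. We expand the transition density into terms of finite range, in the spirit of Comets, Fernández and Ferrari (2002). We then use the fact that the same density acts at every date: by a Bessel inequality, it cannot oscillate in step with the filter at many different scales.

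We obtain three sets of results for stable, controllable linear filters with a nonsingular transition matrix $B$. First, under envelope, overlap and fading-memory conditions, smoothness in the state is a consequence and need not be assumed. The minimax exponent depends on the filter only through $\det B$. Second, for Markov returns satisfying the same conditions, regression on a state of any dimension is possible at a nearly parametric rate. Over such a class, regression on the last squared return cannot even be uniformly consistent. Third, Gaussian threshold ARCH($\infty$) returns with finite variance give infinitely many derivatives. Under moment and mixing conditions they also give a nearly parametric rate.

Section 2 presents the estimator and the theory, Section 3 gives examples, and Section 4 concludes. Proofs are in the Appendix.

## 2 Estimation of the Corrected Variance

### 2.1 The Model and the Correction Factor

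Let $\{\varepsilon_t\}$ be a strictly stationary martingale difference sequence with natural filtration $\{\mathcal F_t\}$, observed for $t=1,\dots,n$. Write $Z_t=(\varepsilon_{t-1},\varepsilon_{t-2},\dots)$, and let $Z$ be a generic copy of $Z_t$. Let $p(y|z)$ be the density of $\varepsilon_t$ given $Z_t=z$. The conditional variance is $\sigma_t^2=\sigma^2(Z_t)$, where $\sigma^2(z)=\int y^2p(y|z)\,dy$.

The parametric stage runs the filter
$$
H_t=BH_{t-1}+\alpha\,\psi(\varepsilon_{t-1}),\qquad \psi(y)=y^2\{1+\gamma 1(y<0)\},\tag{2.1}
$$
where $B$ is a $d\times d$ matrix, $\alpha\in\mathbb R^d$ and $\gamma>-1$. Thus $H_t=H(Z_t)$ with
$$
H(z)=\sum_{j\ge1}B^{j-1}\alpha\,\psi(z_j).
$$
We write $H^{(m)}(z)$ for the sum of the first $m$ terms. The parametric variance $\sigma_{p,t}^2>0$ is an affine function of $H_t$. It need not be correctly specified.

The second stage conditions on $k\ge0$ lagged returns and on the state:
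$$
X_t=(\varepsilon_{t-1},\dots,\varepsilon_{t-k},H_{t-k}),\qquad F(x,h)=E\{\varepsilon_t^2\mid X_t=(x,h)\}.\tag{2.2}
$$
Since $\sigma_{p,t}^2$ is a known function of $X_t$, estimating $F$ is equivalent to estimating the correction factor $E(\varepsilon_t^2/\sigma_{p,t}^2|X_t)$.

**Remark 1.** Up to an affine change of variable, the SPGARCH and SPGJR specifications of MSU have $d=k=1$. Under their Assumption A0, $F(X_t)=\sigma_t^2$. We do not impose that assumption. In general $F(X_t)$ is the best mean square approximation of $\sigma_t^2$ by a measurable function of $X_t$, and our results concern the error in estimating $F$.

For $x\in\mathbb R^k$ and $a=0,1$, define
$$
\pi(x|z)=\prod_{j=1}^kp(x_j|x_{j+1},\dots,x_k,z),\qquad G_a(x,z)=\sigma^{2a}(x,z)\,\pi(x|z).
$$
Let $f_a(x,\cdot)$ be the density of the measure
$$
U\mapsto E[G_a(x,Z)1\{H(Z)\in U\}].\tag{2.3}
$$
We will show that it has a continuous version, which we always use. Then $f_0$ is a density of $X_t$, and $F=f_1/f_0$ where $f_0>0$. When $k=0$, we set $\pi=1$ and omit everything that involves $x$.

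### 2.2 The Estimator

Let $K$ be a real function on $\mathbb R^d$ whose Fourier transform $\widehat K$ is infinitely differentiable, compactly supported, and equal to one near the origin. This is a flat-top kernel (Politis and Romano, 1999). We use a power of the transition matrix as the bandwidth matrix:
$$
K_J(u)=|\det B|^{-J}K(B^{-J}u).
$$
Such dilations are standard in anisotropic harmonic analysis (Bownik, 2005).

For the lagged returns, let $L_b(u)=b^{-k}L(u/b)$. Here $L$ is bounded and compactly supported, integrates to one, and has vanishing moments of orders $1,\dots,\lceil\tau\rceil$, with $\tau$ as in Assumption A3 below. Put $\ell=\lceil(\log n)^2\rceil$, $n_0=2\ell^2$, and
$$
\widehat f_a=\frac1{n-n_0}\sum_{t=n_0+1}^n\varepsilon_t^{2a}\,L_b\big(x-(\varepsilon_{t-1},\dots,\varepsilon_{t-k})\big)\,K_J\big(h-H^{(\ell)}(Z_{t-k})\big).\tag{2.4}
$$
For large $n$ this uses only observed returns. Given a lower bound $c_0>0$ on $f_0(x,h)$, the estimator is
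$$
\widehat F(x,h)=\widehat f_1/\max(\widehat f_0,c_0).\tag{2.5}
$$
Taking its positive part can only reduce its error.

### 2.3 Asymptotic Theory under Fading Memory

Let $q(y)=\frac52(1+|y|)^{-6}$, a density with finite fourth moment. Fix $C_0\ge1$, $\rho\in(0,1)$ and $\tau>0$.

**Assumptions**

**A1.** $B$ is nonsingular and has spectral radius less than one. The vectors $\alpha,B\alpha,\dots,B^{d-1}\alpha$ are linearly independent.

**A2.** $p$ is jointly measurable and $p(\cdot|z)$ is a density for every $z$. For all $y,z,z'$:

(i) $p(y|z)\le C_0q(y)$ and $\int\min\{p(y|z),p(y|z')\}\,dy\ge1/C_0$;

(ii) $|p(y|z)-p(y|z')|\le C_0\rho^mq(y)$ whenever $z$ and $z'$ agree in their first $m$ coordinates.

**A3.** For every $z$, the functions $x\mapsto\pi(x|z)$ and $x\mapsto\sigma^2(x,z)$ have Hölder norm of order $\tau$ at most $C_0$ on $\mathbb R^k$.

The rank condition in A1, called controllability, rules out redundant state variables. Assumption A2(i) implies that the conditional variance is bounded. Assumption A2(ii) restricts only the memory of the process. No continuity is required, and the standardized returns need not be independent. Assumption A3 concerns only the $k$ lagged returns, and it is void when $k=0$.

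Our first theorem derives smoothness in the state.

**Theorem 2.1** *Under A1–A2, the measures (2.3) have continuous densities, and for every $\rho_1\in(\rho,1)$, $J\ge0$ and $a=0,1$,*
$$
\sup_{x,h}\big|E[G_a(x,Z)K_J(h-H(Z))]-f_a(x,h)\big|\le C\rho_1^J.\tag{2.6}
$$
*Let $\lambda$ be the smallest modulus of an eigenvalue of $B$. For every $0<s<\log\rho/\log\lambda$, the Hölder norm of order $s$ of $f_a(x,\cdot)$ is at most $C_s$. The constants depend on the law of the returns only through $C_0$ and $\rho$.*

In particular, $F(x,\cdot)$ has this smoothness wherever $f_0>0$.

To state the rate, fix $(x,h)$. Let $\mathcal P$ be the class of laws that satisfy A2, A3 and $f_0(x,h)\ge c_0$. Define
$$
D=\frac{\log|\det B|}{\log\rho},\qquad \kappa=\frac1{2+k/\tau+D}.\tag{2.7}
$$

**Theorem 2.2** *Suppose that A1 holds.*

*(i) Take $J=\lceil\kappa\log n/\log(1/\rho)\rceil$ and $b=n^{-\kappa/\tau}$. For every $\eta>0$ and all large $n$,*
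$$
\sup_{P\in\mathcal P}E_P\{\widehat F(x,h)-F(x,h)\}^2\le Cn^{-2\kappa+\eta}.
$$

*(ii) Suppose that $C_0$ exceeds a constant depending only on $k$ and $\tau$, and that $f_0(x,h)>c_0$ when returns are i.i.d. $N(0,1)$. Then for some $c>0$ and all large $n$,*
$$
\inf_{\widetilde F}\sup_{P\in\mathcal P}E_P\{\widetilde F-F(x,h)\}^2\ge cn^{-2\kappa},
$$
*where the infimum is over all estimators based on $\varepsilon_1,\dots,\varepsilon_n$.*

**Remark 2.** In (2.7), each lagged return costs $1/\tau$, as in ordinary regression. An eigenvalue $\lambda_i$ of the filter costs $\log|\lambda_i|/\log\rho$. This is the half-life of the memory of the process divided by the half-life of that component of the filter. Persistent state variables are therefore cheap.

**Remark 3.** For a GARCH(1,1) filter with persistence $\beta$, the two derivatives that MSU assume in the variance coordinate exist automatically when $\rho<\beta^2$. The exponent $\log\rho/\log\beta$ cannot be increased uniformly over the class in Theorem 2.2(ii). A larger exponent, inserted in (B.1) below with $k=0$, would contradict the lower bound.

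### 2.4 Asymptotic Theory for Markov and ARCH($\infty$) Returns

Formally, finite memory corresponds to $\rho=0$ and $D=0$. The next theorem makes this precise.

**Theorem 2.3** *Suppose that A1 holds. Let $\mathcal P_M$ consist of the laws in $\mathcal P$ for which $p(y|z)$ depends on $z$ only through $z_1,\dots,z_M$. Take $b=n^{-1/(2\tau+k)}$ and $J=\lceil C_1\log n/\log\log n\rceil$ with $C_1$ sufficiently large. For all large $n$,*
$$
\sup_{P\in\mathcal P_M}E_P\{\widehat F(x,h)-F(x,h)\}^2\le n^{-2/(2+k/\tau)+C/\log\log n}.
$$
*For $k=0$ the bound is $n^{-1+C/\log\log n}$, for every $d$ and with no smoothness assumption.*

**Remark 4.** Nonsingularity of $B$ cannot be dropped. Take the ARCH(1) filter $H_t=\varepsilon_{t-1}^2$, with $k=0$ and $h>0$. Let $\chi$ be a smooth, compactly supported function with $0\le\chi\le1=\chi(0)$. The conditionally Gaussian chain with $\sigma_t^2=1+\chi((\varepsilon_{t-1}^2-h)/b)$ has $F(h)=2$. For fixed $n$, its sample law tends in total variation to that of white noise as $b\to0$, and white noise has $F(h)=1$. Hence no estimator is uniformly consistent. Adding the term $\beta H_{t-1}$ to the filter, with any $\beta\in(0,1)$, gives a nearly parametric rate.

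Standard ARCH processes have unbounded conditional variance, so they do not satisfy A2. They can be treated directly. Consider
$$
\varepsilon_t=\sigma_tv_t,\qquad \sigma_t^2=\theta_0+\sum_{j\ge1}\big\{\theta_j^+1(\varepsilon_{t-j}\ge0)+\theta_j^-1(\varepsilon_{t-j}<0)\big\}\varepsilon_{t-j}^2,\tag{2.8}
$$
where $\theta_0>0$, the $\theta_j^\pm$ are nonnegative and summable, and $v_t\sim N(0,1)$ is independent of $\mathcal F_{t-1}$.

**Theorem 2.4** *Suppose that A1 holds and that $\{\varepsilon_t\}$ is a stationary solution of (2.8) with finite variance.*

*(i) For every $x$, the densities $f_0(x,\cdot)$ and $f_1(x,\cdot)$ exist and are infinitely differentiable.*

*(ii) Suppose also that $\{\varepsilon_t\}$ is geometrically strongly mixing, that $E|\varepsilon_t|^{2\nu}<\infty$ for some $\nu>2$, that no coordinate of $x$ is zero, and that $f_0(x,h)\ge c_0$. For every $\eta\in(0,1)$ there are choices of $L$, $b$ and $J$, not depending on the coefficients in (2.8), for which*
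$$
E\{\widehat F(x,h)-F(x,h)\}^2=O(n^{-1+\eta}).
$$

### 2.5 Bandwidth and First-Stage Parameters

However large $d$ is, smoothing in the state is governed by the single integer $J$. Its value in Theorem 2.2 depends on $\rho$, just as an ordinary optimal bandwidth depends on the degree of smoothness. We do not study a data-driven choice.

Estimated filter parameters can be handled by sample splitting. The upper bounds in Theorems 2.2 and 2.3 are proved conditionally on $\mathcal F_0$. Their constants are uniform over compact sets of $(B,\alpha,\gamma)$ that satisfy A1 and $\gamma>-1$. If the parameters are estimated within such a set from observations dated $t\le0$, the bounds therefore apply with $F$, $f_0$ and $\kappa$ evaluated at the fitted values. The first stage need not be consistent.

## 3 Examples

### 3.1 Filters and Return Processes

Assumption A1 holds for the GARCH(1,1) and GJR filters with $0<\beta<1$ and $\alpha>0$. It holds for a stable GARCH($d,d$) filter in controllable companion form if the last lagged-variance coefficient $\beta_d$ is positive, and then $|\det B|=\beta_d$. It also holds for a collection of exponentially weighted averages of squared returns with distinct decay factors in $(0,1)$. In that case $\det B$ is the product of the decay factors.

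For A2, let $\varepsilon_t=\sigma_tv_t$, where the $v_t$ are i.i.d. normal, or standardized Student with at least five degrees of freedom. Let
$$
\sigma_t^2=g(\varepsilon_{t-1},\sigma_{t-1}^2),\qquad |g(y,s)-g(y,s')|\le\rho|s-s'|,
$$
where $g$ takes values in a compact subinterval of $(0,\infty)$. Two pasts that share $m$ coordinates give variances within $C\rho^m$ of each other. The conditional density and its derivative with respect to the variance are bounded by $Cq$. Hence A2 holds, even if $g$ is only measurable in the return. For $k=1$, A3 holds if the functions $g(\cdot,s)$ have uniformly bounded Hölder norms of order $\tau$.

The ARCH, GARCH and GJR designs simulated by MSU have the form (2.8) and have moments of order greater than four. They are geometrically mixing (Carrasco and Chen, 2002), so Theorem 2.4 applies to them.

### 3.2 Values of the Exponent

MSU estimate $\beta=0.92$ for the S&P 500. Table 1 evaluates our exponents for that filter.

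**Table 1:** Exponent of the root mean square error, with $d=1$ and $\beta=0.92$

| Memory of returns | $D$ | $k=0$ | $k=1$, $\tau=2$ |
|---|---|---|---|
| Markov of fixed order | 0 | 0.500 | 0.400 |
| $\rho=0.50$ | 0.120 | 0.472 | 0.382 |
| $\rho=0.80$ | 0.374 | 0.421 | 0.348 |
| $\rho=0.92$ | 1 | 0.333 | 0.286 |

NOTE: Assuming two derivatives in every regressor gives the exponents 0.400 for $k=0$ and 0.333 for $k=1$. The entries above assume no smoothness in the state.

With $\rho=0.5$, ten averages with distinct decay factors in $[0.95,0.99]$ have $D<0.75$. This ten-dimensional regression has a better exponent than a one-dimensional Lipschitz regression. The comparison is asymptotic: the constants can be large when the state variables are nearly collinear.

## 4 Conclusion

Under A1–A2, the state of a recursive filter supplies its own smoothness. Its contribution to the minimax exponent is $\log|\det B|/\log\rho$, whatever its dimension. This contribution vanishes for the Markov and Gaussian ARCH processes of Section 2.4. Our bounds determine the exponent but leave a factor $n^{o(1)}$ undetermined. They do not cover filters that are nonlinear in the state, such as EGARCH.

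## Appendix

The positive constants $C$ and $c$ may change from line to line. In Appendices A–C they are uniform over the class of laws under consideration. We use the convention $\widehat K(\xi)=\int e^{\mathrm i\xi^Tu}K(u)\,du$. For $\xi\in\mathbb R^d$, put
$$
\omega_j=\xi^TB^{j-1}\alpha,\qquad\text{so that}\qquad \xi^TH(z)=\sum_{j\ge1}\omega_j\psi(z_j).
$$
By A1, any $d$ consecutive $\omega_j$ form an invertible linear function of $\xi$.

## A Proof of Theorem 2.1

Let $W=K_1-K_0$ and $W_J(u)=|\det B|^{-J}W(B^{-J}u)$, so that $W_J=K_{J+1}-K_J$. The transform $\widehat W(\xi)=\widehat K(B^T\xi)-\widehat K(\xi)$ is supported in a set $\{c\le\|\xi\|\le C\}$.

By A2, uniformly in $x$, a fixed positive multiple $G$ of $G_a(x,\cdot)$ satisfies
$$
|G|\le C_0,\qquad |G(z)-G(z')|\le C_0\rho^m\ \text{ if $z,z'$ agree in their first $m$ coordinates.}\tag{A.1}
$$
Let $\mu$ be the measure (2.3). Lemma A.2 below gives $\|W_J*\mu\|_\infty\le C\rho_1^J$. Hence $K_J*\mu$ converges uniformly to a continuous function, with error at most $C\rho_1^J$. It also converges to $\mu$ in the sense of distributions, because $B^J\to0$ and $\int K=1$. The limit is therefore a density of $\mu$, and (2.6) follows.

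For any $\lambda_1\in(0,\lambda)$, the Fourier transform of $W_J*\mu$ is supported in a ball of radius $C\lambda_1^{-J}$. By Bernstein's inequality, its Hölder norm of order $s$ is at most $C(\rho_1\lambda_1^{-s})^J$. If $s<\log\rho/\log\lambda$, this is summable for $\rho_1$ close to $\rho$ and $\lambda_1$ close to $\lambda$. The remaining term $K_0*\mu$ has bounded derivatives of every order. ∎

**Lemma A.1** *Suppose that A1 holds.*

*(i) If $z_1,\dots,z_{3d}$ are independent with density $q$, then $H^{(3d)}(z)$ has a bounded density. Consequently, under A2(i), $H(Z)$ and each $H^{(m)}(Z)$ with $m\ge3d$ have conditional densities bounded by $C$, given the coordinates of $Z$ beyond the first $3d$.*

*(ii) Let $\omega_{(1)},\dots,\omega_{(N)}$ be real numbers with $|\omega_{(l)}|\ge2|\omega_{(l+1)}|$ and $|\omega_{(N)}|\ge c$. Then, with $C$ independent of $N$, every $\Phi\in L^2(q)$ satisfies*
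$$
\sum_{l=1}^N\Big|\int\Phi(y)e^{\mathrm i\omega_{(l)}\psi(y)}q(y)\,dy\Big|^2\le C\int|\Phi|^2q.
$$

**Proof.** Fresnel integrals are bounded, so
$$
\sup_y\Big|\int_0^ye^{\mathrm i\omega\psi(u)}du\Big|\le C|\omega|^{-1/2}.\tag{A.2}
$$
Integration by parts then shows that $\varphi(\omega)=\int e^{\mathrm i\omega\psi}q$ satisfies $|\varphi(\omega)|\le C(1+|\omega|)^{-1/2}$.

(i) The characteristic function of $H^{(3d)}$ is $\prod_{j\le3d}\varphi(\omega_j)$. Split it into three groups of $d$ consecutive factors. By a linear change of variables, each group belongs to $L^3(\mathbb R^d)$. Hölder's inequality shows that the product is integrable, so the density is bounded. For the second claim, the conditional density of the first $3d$ coordinates of $Z$ is at most $C_0^{3d}\prod_{j\le 3d}q(z_j)$, and the remaining coordinates only translate $H$.

(ii) For $l\ne m$ we have $|\omega_{(l)}-\omega_{(m)}|\ge c\,2^{|l-m|-1}$. The Gram matrix of the exponentials in $L^2(q)$ has entries $\varphi(\omega_{(l)}-\omega_{(m)})$, so its absolute row sums are bounded. Its operator norm is therefore bounded, which gives the claim. ∎

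**Lemma A.2** *Under A1–A2, for every $\rho_1\in(\rho,1)$ and every measurable $G$ satisfying (A.1),*
$$
\sup_h\big|E[G(Z)W_J(h-H(Z))]\big|\le C\rho_1^J.
$$
*If $p(y|z)$ and $G(z)$ depend on $z$ only through $z_1,\dots,z_M$, the bound can be replaced by $CJ^{-cJ}$ for $J\ge1$.*

**Proof.** We may assume that $J$ is large.

*Step 1: expansion by range.* Condition on the coordinates $z_j$, $j>J$. Let $Q$ be the law under which $z_1,\dots,z_J$ are independent with density $q$. Define
$$
g_0=G,\qquad g_j(z)=p(z_j|z_{j+1},z_{j+2},\dots)/q(z_j),\quad1\le j\le J.
$$
Let $g_{j,m}$ be $g_j$ with all coordinates beyond $j+m$ set to zero. It depends only on the coordinates in $[j,j+m]$. For $j\ge1$ it is nonnegative and integrates to one against $q(z_j)\,dz_j$.

Fix an integer $M\ge1$, to be chosen below. Put $u_{j,M}=g_{j,M}$, and $u_{j,m}=g_{j,m}-g_{j,m-1}$ for $m>M$. By A2 and (A.1),
$$
g_j=\sum_{m\ge M}u_{j,m},\qquad|u_{j,M}|\le C_0,\qquad|u_{j,m}|\le C_0\rho^{m-1}\quad(m>M).
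$$
The conditional expectation of $G(Z)W_J(h-H(Z))$ is therefore the absolutely convergent sum of
$$
T_{\mathbf m}=\int W_J(h-H(z))\prod_{j=0}^Ju_{j,m_j}(z)\,dQ
$$
over all $\mathbf m=(m_0,\dots,m_J)$ with $m_j\ge M$.

Call $j$ *long* if $m_j>M$, and *short* otherwise. Put
$$
w(\mathbf m)=\prod_{j\text{ long}}C_0\rho^{m_j-1}.
$$
Call $i\in\{1,\dots,J\}$ *covered* if $j-d\le i\le j+m_j$ for some long $j$.

Choose $r\in(\rho,\rho_1)$, and then $\eta\in(0,1)$ with $r^{1-\eta}<\rho_1$. Finally choose $M$ so large that
$$
r^{1-\eta}(1+S_M)\le\rho_1,\qquad\text{where}\quad S_M=\sum_{m>M}C_0\rho^{m-1}r^{-(m+d+1)}.
$$

*Step 2: terms with at least $(1-\eta)J$ covered indices.* We first show that $|T_{\mathbf m}|\le Cw(\mathbf m)$. Bound the product of the long factors by $w(\mathbf m)$, and each short factor with $j\le3d$ by $C_0$. The remaining factors do not involve $z_1,\dots,z_{3d}$. By Lemma A.1(i), the integral of $|W_J(h-H)|$ over these coordinates is at most $C\|W\|_1$. Now integrate over $z_{3d+1},\dots,z_J$ in that order. Each integration gives one.

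For the terms in question, $\sum_{j\text{ long}}(m_j+d+1)\ge(1-\eta)J$. Their total contribution is thus at most
$$
Cr^{(1-\eta)J}\sum_{\mathbf m}w(\mathbf m)\prod_{j\text{ long}}r^{-(m_j+d+1)}=Cr^{(1-\eta)J}(1+S_M)^{J+1}\le C\rho_1^J.\tag{A.3}
$$

*Step 3: choice of coordinates for the other terms.* Fix $\mathbf m$ with more than $\eta J$ uncovered indices. Fix $\xi$ in the support of $\widehat W_J$, and put $\xi_i=(B^T)^{i-1}\xi$. We use three facts.

(a) $\|\xi_{i+m}\|\le\|B^m\|\,\|\xi_i\|$, and $\|B^m\|\to0$.

(b) $\|\xi_i\|\ge c$ for $i\le J$. This follows from (a) and $\|\xi_{J+1}\|\ge c$.

(c) For every $i$, some $i'\in[i,i+d-1]$ satisfies $c\|\xi_i\|\le|\omega_{i'}|\le C\|\xi_i\|$. This follows from the rank condition in A1.

Let $\Delta>2M+d$ be a sufficiently large constant. Select $N\ge cJ$ uncovered indices in $(M,J-M-d]$ that are at least $\Delta$ apart, and replace each by the index given in (c). The resulting indices $i_1<\dots<i_N$ have the following properties:

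- The windows $[i_l-M,i_l+M]$ are disjoint and lie in $[1,J]$.
- No $i_l$ lies in $[j,j+m_j]$ for a long $j$. This is why covering was extended $d$ places to the left.
- $|\omega_{i_l}|\ge2|\omega_{i_{l+1}}|$ and $|\omega_{i_N}|\ge c$, by (a)–(c) and the choice of $\Delta$.

*Step 4: cancellation.* Let $i$ be one of these indices. Every $j\in[i-M,i]$ is short, and no factor with another index involves $z_i$. The product of these $M+1$ factors is
$$
\prod_{j=i-M}^ig_{j,M}(z)=\Phi(z_i;\mathbf y),
$$
where $\mathbf y$ collects the other $2M$ coordinates in the window around $i$. Because $p$ does not depend on the date, $\Phi$ is the same function for all the selected indices. Also $0\le\Phi\le C_0^{M+1}$. Put
$$
A_l=\int\Big|\int\Phi(y;\mathbf y)e^{\mathrm i\omega_{i_l}\psi(y)}q(y)\,dy\Big|\,q^{\otimes2M}(d\mathbf y).
$$
Jensen's inequality and Lemma A.1(ii) give $\sum_lA_l^2\le C$. By the arithmetic–geometric mean inequality,
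$$
\prod_{l=1}^NA_l\le(C/N)^{N/2}.
$$

Now integrate $e^{\mathrm i\xi^TH}\prod_ju_{j,m_j}$ first over $z_{i_1},\dots,z_{i_N}$. Then take absolute values and bound the unused factors by their suprema. The windows are disjoint and $Q$ is a product measure, so
$$
\Big|\int e^{\mathrm i\xi^TH}\prod_{j=0}^Ju_{j,m_j}\,dQ\Big|\le C_0^{J+1}w(\mathbf m)\prod_{l=1}^NA_l\le w(\mathbf m)\,C^JJ^{-cJ}.
$$
This holds for every $\xi$ in the support of $\widehat W_J$. Moreover $\int|\widehat W_J|=C|\det B|^{-J}$ and $\sum_{\mathbf m}w(\mathbf m)\le(1+S_M)^{J+1}$. By Fourier inversion, the terms not treated in Step 2 contribute at most
$$
C^JJ^{-cJ}.\tag{A.4}
$$
This decays faster than any geometric sequence. Together with (A.3), it proves the first claim.

In the Markov case, use the given $M$ and $\eta=1/2$. All long factors vanish, so the only nonzero term has no covered index. Only (A.4) remains, and $C^J$ can be absorbed by reducing $c$. ∎

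## B Proof of Theorem 2.2

**Part (i).** Let $V=b^{-k}|\det B|^{-J}$, and let $R_J$ be the maximum over $a$ of the left side of (2.6). We prove that if $b\le1$, $J=O(\log n)$ and $V=O(n)$, then for large $n$
$$
E\big[\{\widehat F(x,h)-F(x,h)\}^2\mid\mathcal F_0\big]\le C\big(R_J^2+b^{2\tau}+\ell^2V/n\big).\tag{B.1}
$$
The term $b^{2\tau}$ is absent when $k=0$.

Since $f_0\ge c_0$ and $0\le F\le C$, we have
$$
|\widehat F-F|\le C\big(|\widehat f_1-f_1|+|\widehat f_0-f_0|\big).\tag{B.2}
$$
It therefore suffices to treat $\widehat f_a$. Let $Y_t$ be its summand in (2.4).

Consider the bias. Replacing $H^{(\ell)}$ by $H$ changes $EY_t$ by at most
$$
CV\|B^{-J}\|\,\|B^\ell\|\,E\|H(Z)\|=O(n^{-1}).
$$
After this replacement, the expectation is
$$
E\Big[K_J(h-H(Z))\int L_b(x-x')G_a(x',Z)\,dx'\Big].
$$
By A3, the inner integral equals $G_a(x,Z)+O(b^\tau)$, uniformly in $Z$. By Lemma A.1(i), $E|K_J(h-H(Z))|\le C$. The bias is thus $O(R_J+b^\tau+n^{-1})$.

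Consider next the variance. The conditional fourth moment of $\varepsilon_t$ is bounded, and so is $\pi$. Together with Lemma A.1(i), this gives $E(Y_t^2|\mathcal F_0)\le CV$ for $t>n_0$. In the expansion of $E\{(\widehat f_a-EY_t)^2|\mathcal F_0\}$, pairs of dates at most $n_0$ apart therefore contribute $O(\ell^2V/n)$. By Lemma B.1 below, the other pairs contribute $O(V^{3/2}e^{-c\ell})=O(n^{-1})$. This proves (B.1).

For the stated $J$ and $b$, we have $\rho^J\asymp b^\tau= n^{-\kappa}$ and $V\asymp n^{\kappa(k/\tau+D)}=n^{1-2\kappa}$. Apply (2.6) with $\rho_1$ close to $\rho$.

**Part (ii).** Let $P_0$ be the law of i.i.d. $N(0,1)$ returns, for which $F=1$. Take $J$ as in part (i), and now put $\delta=\rho^{J+k}$ and $b=\delta^{1/\tau}$. Let $\chi$ be a smooth, compactly supported function on $\mathbb R^k$ with $0\le\chi\le1=\chi(0)$. For a constant $A$ chosen below, let $P_1$ be the stationary, conditionally Gaussian law with
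$$
\sigma^2(x',z)=1+\delta\,\chi\Big(\frac{x'-x}b\Big)I(z),\qquad I(z)=1\big\{\|B^{-J}(H^{(J)}(z)-h)\|\le A\big\}.
$$
This is a Markov chain of order $J+k$. Its transition density is at least $2^{-1/2}$ times the standard normal density, so the stationary law exists.

*Both laws belong to $\mathcal P$.* For variances in $[1,2]$, the normal density and its derivative with respect to the variance are bounded by $Cq$. Together with the lower bound just noted, this gives A2(i). The left side of A2(ii) is at most $C\delta q\le C\rho^mq$ for $m<J+k$, and it is zero otherwise.

In $\sigma^2(x',z)$ and in every factor of $\pi(x'|z)$, the indicator involves only coordinates of $z$. Since $\delta b^{-\tau}=1$, A3 holds with a constant depending only on $k$ and $\tau$.

It remains to check the lower bound on $f_0$ under $P_1$. As $n\to\infty$, the function $\pi$ converges uniformly to its value under $P_0$. The law of any fixed number of consecutive returns converges in total variation, and $E\|H(Z)-H^{(m)}(Z)\|\le C\|B^m\|$ uniformly. Hence, for each fixed $J'$, $E[G_0(x,Z)K_{J'}(h-H(Z))]$ converges to its value under $P_0$. Because (2.6) is uniform, so does $f_0(x,h)$. Thus $P_1\in\mathcal P$ for large $n$.

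*The targets are separated.* Under $P_1$,
$$
f_1(x,\cdot)=(1+\delta)f_0(x,\cdot)-\delta f_*,
$$
where $f_*$ is a continuous density of the measure $U\mapsto E[\pi(x|Z)(1-I(Z))1\{H(Z)\in U\}]$.

Let $U$ be a Borel subset of $\{h':\|B^{-J}(h'-h)\|\le A/2\}$. If $H(z)\in U$ and $I(z)=0$, then the vector
$$
B^{-J}\{H(z)-H^{(J)}(z)\}=H(z_{J+1},z_{J+2},\dots)
$$
has norm greater than $A/2$. By Markov's inequality, the latter event has probability at most $C/A$, and it involves only coordinates beyond $J$. Lemma A.1(i) now gives $\int_Uf_*\le C\,\mathrm{Leb}(U)/A$, with $C$ independent of $A$.

Choose $A$ so that $C/A\le c_0/2$. Then $f_*(h)\le c_0/2$, and so $F(x,h)\ge1+\delta/2$ under $P_1$.

*The laws are close.* For $u\ge0$, the Kullback–Leibler divergence of $N(0,1+u)$ from $N(0,1)$ is at most $u^2/4$. Condition on $\mathcal F_0$, and use convexity and the chain rule. Then use Lemma A.1(i) to bound the probability that $\sigma_t^2\neq1$. For the laws of the sample, this gives
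$$
KL(P_1^n,P_0^n)\le\frac n4E_{P_1}(\sigma_t^2-1)^2\le Cn\delta^2b^k|\det B|^J\le C.
$$
The two-point bound (Tsybakov, 2009, Theorem 2.2) states that every test between two laws has maximal error probability at least $e^{-KL}/4$. The minimax risk is therefore at least $c\delta^2\asymp n^{-2\kappa}$. ∎

**Lemma B.1** *Under A2, for large $n$ and $t-s>n_0$, we have $|E(Y_t|\mathcal F_s)-EY_t|\le CVe^{-c\ell}$.*

**Proof.** We use a standard coupling; compare Bressaud, Fernández and Galves (1999). Start two copies of the process from arbitrary histories up to date $s$, and couple their returns maximally at each later date. If the last $m\ge0$ pairs agree, the next pair differs with probability at most $\zeta_m=\min(1-1/C_0,\,C_0\rho^m)$.

Divide the next $\ell^2$ dates into $\ell$ blocks of length $\ell$. Whatever has happened earlier, the copies agree throughout a block with probability at least $c_1=\prod_{m\ge0}(1-\zeta_m)>0$. After the first such block, the probability of any further disagreement is at most $\sum_{m\ge\ell}\zeta_m\le C\rho^\ell$. So, except with probability $(1-c_1)^\ell+C\rho^\ell$, the copies agree at all dates after $s+\ell^2$.

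The conditional mean $E(Y_t|\mathcal F_{t-1})$ is a function of $Z_t$ bounded by $CV$. It changes by at most $CV\rho^\ell$ between pasts that agree in their first $\ell+k$ coordinates. The expectations of $Y_t$ from the two histories therefore differ by at most $CVe^{-c\ell}$. Averaging the second history over the stationary law proves the lemma. ∎

## C Proof of Theorem 2.3

The functions $G_a(x,\cdot)$ depend only on $z_1,\dots,z_M$. The second part of Lemma A.2 therefore gives
$$
R_J\le C\sum_{j\ge J}j^{-cj}\le CJ^{-cJ}.
$$
For the stated $J$ we have $J\log J\sim C_1\log n$, so $R_J=O(n^{-1/2})$ if $C_1$ is large enough. Also $\ell^2|\det B|^{-J}\le n^{C/\log\log n}$. Substituting these bounds in (B.1) proves the theorem. ∎

## D Proof of Theorem 2.4

**Part (i).** Let $G(z)$ be either $G_a(x,z)$ or $\sigma^{2a}(x,z)$, with $a=0,1$. When $E\varepsilon_t^4<\infty$, we also allow $G(z)=\sigma^4(x,z)$, that is, $a=2$. We claim that, for every $N$,
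$$
\big|E[G(Z)e^{\mathrm i\xi^TH(Z)}]\big|\le C_N(1+\|\xi\|)^{-N/2}.\tag{D.1}
$$
The same argument applies to $H^{(m)}$, uniformly in $m\ge Nd$.

Divide $\{1,\dots,Nd\}$ into $N$ blocks of $d$ consecutive indices. By A1, each block contains an index $i$ with $|\omega_i|\ge c_N\|\xi\|$. Choose one such index in each block, and call the resulting set $S$. Condition on $z_j$, $j>Nd$, and put
$$
w(z)=G(z)\prod_{j\le Nd}p_j,\qquad p_j=s_j^{-1/2}\phi(v_j),\qquad s_j=\sigma^2(z_{j+1},z_{j+2},\dots),\qquad v_j=z_js_j^{-1/2},
$$
where $\phi$ is the standard normal density.

Each $s_j$ is at least $\theta_0$ and is continuously differentiable in $z_1,\dots,z_{Nd}$. For $i>j$,
$$
|\partial s_j/\partial z_i|=2\theta_{i-j}^\pm|z_i|\le\theta_{i-j}^\pm(1+z_i^2)\le Cs_j.
$$
Its mixed derivatives in distinct variables vanish. The variances that appear in $G$ have the same properties. Hence, for every $S'\subset S$, the derivative of $w$ taken once in each variable of $S'$ satisfies
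$$
|\partial_{S'}w|\le C_N\,\sigma^{2a}(x,z)\prod_{j\le Nd}(1+v_j^2)^Np_j.
$$

Integrate the right side over $z_1,\dots,z_{Nd}$ and average over the remote past. The result is
$$
C_NE\Big[\sigma^{2a}(x,Z)\prod_{j\le Nd}(1+v_j^2)^N\Big].
$$
This is finite. Indeed, solving (2.8) forward gives $\sigma^2(x,Z)\le R\prod_{j\le Nd}(1+v_j^2)$, where $R$ is an affine function of $(z_j^2)_{j>Nd}$ with summable nonnegative coefficients. The variables $v_1,\dots,v_{Nd}$ are independent standard normals, independent of $R$, and $ER^a<\infty$.

We may therefore integrate by parts once in each variable of $S$. By (A.2), each integration contributes a factor $C_N\|\xi\|^{-1/2}$. This proves (D.1), and Fourier inversion proves part (i).

**Part (ii).** We have $\widehat K_J(\xi)=1$ for $\|\xi\|\le c/\|B^J\|$. Hence (D.1) shows that, at the fixed $x$, the error in (2.6) is $O(\|B^J\|^{N/2-d})$ for every $N>2d$. It is thus $O(\rho_1^J)$ for every $\rho_1>0$.

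By (D.1), the laws of $H(Z)$ and $H^{(\ell)}(Z)$, weighted by $\sigma^2(x,Z)$ or by $\sigma^4(x,Z)$, also have bounded densities. Therefore
$$
E[\sigma^2(x,Z)|K_J(h-H(Z))|]\le C,\qquad E[\sigma^4(x,Z)K_J^2(h-H^{(\ell)}(Z))]\le C|\det B|^{-J}.
$$

Since no coordinate of $x$ is zero, $G_a(\cdot,z)$ is infinitely differentiable on a fixed neighborhood of $x$. On that neighborhood, $\sigma^2(\cdot,z)$ and the derivatives of $G_a(\cdot,z)$ of each fixed order are bounded by $C\sigma^2(x,z)$, and $\pi$ is bounded. The calculations of Appendix B then give, for any chosen $\tau$,
$$
EY_t-f_a(x,h)=O(\rho_1^J+b^\tau+n^{-1}),\qquad EY_t^2\le CV.
$$
Here the truncation error is controlled by the Cauchy–Schwarz inequality and $E\varepsilon_t^4<\infty$.

The variable $Y_t$ depends only on $\varepsilon_{t-k-\ell},\dots,\varepsilon_t$, and $\|Y_t\|_\nu\le CV$. By Davydov's covariance inequality and geometric mixing, covariances at lags greater than $2\ell+k$ are $O(V^2e^{-c\ell})$. Thus $\mathrm{Var}(\widehat f_a)=O(\ell V/n)$ when $V=O(n)$.

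Finally, choose $\tau$ with $k/(2\tau)\le\eta/3$, and set
$$
b=n^{-1/(2\tau)},\qquad J=\Big\lceil\frac{\eta\log n}{3\log(1/|\det B|)}\Big\rceil.
$$
Then $V=O(n^{2\eta/3})$. Taking $\rho_1$ small makes the bias $O(n^{-1/2})$, and (B.2) completes the proof. ∎
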